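# ESTIMATING THE MARGIN DISTRIBUTION OF THE BAYES CLASSIFIER IN CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Suppose that $n$ independent copies of a labelled example $(X,Y)$ are observed. Put $\eta(x):=\mathbb E(Y|X=x)$ and $F(\delta):=\mathbb P\{|\eta(X)|\le\delta\}$. Assume that $\eta$ lies in a known convex class whose $L_2(P_n)$-entropy is $O(u^{-\alpha})$, $0<\alpha<2$. The law of $X$ is unknown. Set

$$\gamma:=\frac{2\alpha}{2+\alpha},\qquad \rho_n^2:=\frac1{n^{1-\gamma/2}(\log n)^{1-\gamma}}.$$

For fixed $c>1$ and fixed small $\kappa>0$, we construct an estimator $\hat F$ such that, for all $\delta\le n^{-\kappa}$,

$$F(\delta/c)\le c\hat F(\delta)+\Xi\,\rho_n^2/\delta^2\quad\text{and}\quad \hat F(\delta/c)\le cF(\delta)+\Xi\,\rho_n^2/\delta^2,$$

where $\mathbb E\Xi=O(1)$. We also estimate the Bayes risk with error $O(\rho_n)$. In the worst case over such classes both rates are optimal, including the power of the logarithm. Without convexity, no logarithmic gain is possible in general. As a consequence, the margin that governs the standard excess risk bound, truncated at $n^{-\kappa}$, can be estimated with ratio tending to 1 in every convex class of this kind. The entropy condition alone does not suffice for this.

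## 1. Introduction

Let $(X,Y)$ take values in $S\times\{-1,1\}$, and let $(X_j,Y_j)$, $j\le n$, be independent copies of it. Write $P$ for the law of $X$ and $P_n$ for the empirical measure of $X_1,\dots,X_n$. The Bayes classifier is the sign of $\eta(x):=\mathbb E(Y|X=x)$. Its margin distribution and its risk are

$$F(\delta):=P\{|\eta|\le\delta\},\qquad R^*:=\tfrac12P(1-|\eta|).$$

The behavior of $F$ near zero controls how fast a learning algorithm can approach $R^*$ (Tsybakov [16], Audibert and Tsybakov [2]).

Koltchinskii [9] compared the true and empirical margin distributions of functions $f$ from a class with entropy of order $u^{-\alpha}$, using a multiplicative Lévy distance. He pointed to the estimation of $F$ as a possible step towards adaptive classification. The bounds of [9], like the related ones of [5, 10, 12], concern margins $Y_jf(X_j)$ that can be computed from the data. The values $\eta(X_j)$ are not observed. We determine how well $F$ can be estimated, in the same multiplicative sense and under the same kind of entropy condition.

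Under that condition, least squares recovers $\eta$ with error of order

$$r_n:=n^{-1/(2+\alpha)},$$

and this cannot be improved in general. By Chebyshev's inequality, the distribution of the fitted values approximates $F$ at scale $\delta$ with remainder $r_n^2/\delta^2$. This remainder is just too large at the scale that matters for classification. Indeed, define

$$\delta_n:=\sup\{\delta\in(0,n^{-\kappa}]:\ \delta^2F(\delta)\le r_n^2\}.\tag{1.1}$$

If $\|\hat\eta-\eta\|_{L_2(P)}\le r_n$, the excess risk of $\operatorname{sign}\hat\eta$ is at most $\delta F(\delta)+r_n^2/\delta$ for every $\delta$, and hence at most $2r_n^2/\delta_n$. The level $r_n^2/\delta^2$ that defines $\delta_n$ has the same size as the remainder.

We show that convexity of the class removes this obstacle. For every convex class with $\alpha<2$, and for $\delta\le n^{-\kappa}$, the number $r_n^2$ in the remainder can be replaced by

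$$\rho_n^2=r_n^2(\log n)^{-(2-\alpha)/(2+\alpha)}.\tag{1.2}$$

It follows that $\delta_n$ can be estimated with ratio tending to 1. This is a counterpart, for the Bayes classifier and at the critical exponent, of the ratio theorem for $\gamma$-margins in [9]. The same method estimates $R^*$ at rate $\rho_n$. By contrast, the minimax excess risk of classification is of order $r_n$ for standard smoothness classes (Yang [20]). We prove that (1.2) is optimal in the worst case over convex classes, and that without convexity nothing can be gained in general.

Logarithmic gains for nonsmooth functionals are known in models with a product or local structure. Lepski, Nemirovski and Spokoiny [13] estimated the $L_1$-norm of a Hölder function in white noise. Sharp results were obtained by Cai and Low [4] for normal means and by Han, Jiao and Mukherjee [7] for Besov balls. For discrete distributions see [8, 17]. In several of these problems, $n$ observations perform like $n\log n$ observations used in a plug-in rule. Here that would mean the rate $(n\log n)^{-1/(2+\alpha)}$, which is faster than $\rho_n$. Thus we do not improve the known rates for smoothness classes. We show that a gain exists for all convex classes with $\alpha<2$, and that the $n\log n$ rule is false in this generality. For the Bayes risk, Kong and Valiant [11] obtained much larger gains in Gaussian logistic models, while no rate is possible without assumptions [1].

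The methods of [7, 13] start from a fixed linear approximation of the class. In a general convex class, linear approximation can be worse than the entropy suggests by a power of the dimension. Our main tool, Theorem 3, chooses the linear space from the data. We project randomized labels onto a large multiple of the symmetrized class. The face on which the projection lands determines a space that approximates $\eta$ within $\rho_n$, although we cannot identify the approximating element of this space that accurately. The remaining noise is then removed by Fourier inversion.

Several ingredients come from earlier work. Fourier inversion is used in a similar way in [3, 13], and the products in Lemma 2 are familiar from central limit theory [14]. The relation between faces and degrees of freedom appears in Meyer and Woodroofe [15]. Our lower bound combines moment matching, as in [4, 13], with the random coding argument of Han and Verdú [6].

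## 2. Main results

Fix $\alpha\in(0,2)$, $D>0$, $c>1$ and $\kappa\in(0,1/(2+\alpha))$, and let $n\ge3$. The letter $C$ denotes constants depending only on these four parameters. The entropy $H(T,d,u)$ is the logarithm of the least number of closed balls of radius $u$, with arbitrary centers, that cover $T$.

Let $\mathcal F$ be a class of measurable functions from $S$ to $[-1,1]$, with a countable subclass that is dense for pointwise convergence. We assume that, for some $D_n=D_n(X_1,\dots,X_n)$,

$$H(\mathcal F,L_2(P_n),u)\le D_n^2u^{-\alpha}\ \text{ for all }u>0,\qquad \mathbb ED_n^2\le D^2.\tag{2.1}$$

Our estimators use $\mathcal F,\alpha,c,\kappa$, the data and auxiliary randomization. They do not use $P$ or $D$. For $\hat F$ with values in $[0,1]$, put

$$\mathcal L_c(\hat F,F):=\sup_{0<\delta\le n^{-\kappa}}\delta^2\max\bigl\{F(\delta/c)-c\hat F(\delta),\ \hat F(\delta/c)-cF(\delta),\ 0\bigr\}.$$

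**THEOREM 1.** – *Let $\mathcal F$ be convex. There is an estimator $\hat F$ such that, whenever $\eta\in\mathcal F$ and (2.1) holds,*

$$\mathbb E\mathcal L_c(\hat F,F)\le C\rho_n^2.$$

Let $\hat\delta_n$ be given by (1.1) with $\hat F$ in place of $F$.

**COROLLARY 1.** – *Under the assumptions of Theorem 1,*

$$\mathbb P\{c^{-1}\le\hat\delta_n/\delta_n\le c\}\ge1-C(\log n)^{-(1-\gamma)}.$$

*If $c=c_n$ decreases to 1 slowly enough, then $\hat\delta_n/\delta_n\to1$ in probability, uniformly over all $\mathcal F,P,\eta$ satisfying these assumptions.*

**THEOREM 2.** – *Let $\mathcal F$ be convex. There is an estimator $\hat R$ such that, whenever $\eta\in\mathcal F$ and (2.1) holds,*

$$\mathbb E|\hat R-R^*|\le C\rho_n.$$

Matching lower bounds are given in Section 4. The upper bounds rest on the following theorem. Norms without a subscript are Euclidean, and norms of vectors are not normalized.

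**THEOREM 3.** – *Let $K\subset\mathbb R^m$ be compact, convex and symmetric, with*

$$H(K,\|\cdot\|,u)\le k^{1+\alpha/2}u^{-\alpha},\qquad u>0.\tag{2.2}$$

*Let $h\in K$, $\|h\|_\infty\le2$, $M\ge1$ and $0<s_0\le1/4$. Draw $s$ uniformly from $(0,s_0)$. Given $s$, let $Z_j:=S_jE_j$, where the $S_j$ are signs with means $sh_j$, the $E_j$ are standard exponential, and all these variables are independent.*

*Let $A$ be the Jacobian at $Z$ of the metric projection onto $MK$. Let $V$ be the span of the eigenvectors of $A$ with eigenvalues at least $1/2$. Then*

$$\mathbb E\dim V\le CkM^\gamma,\qquad \mathbb E\operatorname{dist}^2(h,V)\le C\Bigl(\frac{kM^{\gamma-1}}{s_0}+s_0^2\|h\|_4^4\Bigr),$$

*where $C$ depends only on $\alpha$.*

*Remark.* – If $K$ is a polytope, $V$ is almost surely parallel to the smallest face of $MK$ containing the projection of $Z$. The usual bound on the squared error of least squares over $K$ is $Ck$. Increasing $M$ brings the term $kM^{\gamma-1}$ below this level because $\gamma<1$, that is, because $\alpha<2$.

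## 3. Proofs of the main results

We need two lemmas. The first uses convexity to extend a subgaussian bound to exponential noise.

**LEMMA 1.** – *Let $K$ be as in Theorem 3. Let $\xi_j$ be independent and centered, with $\mathbb P\{|\xi_j|>t\}\le e^{3-t}$ for $t\ge0$. Then, for all $M>0$,*

$$\mathbb E\sup_{u\in MK}\bigl(2\langle\xi,u\rangle-\|u\|^2\bigr)\le CkM^\gamma.$$

*Proof.* – Let $\varepsilon$ be an independent Rademacher vector, and take products of vectors coordinatewise. Put

$$\Psi(x,\lambda):=\sup_{u\in MK}\bigl(\langle x,u\rangle-\lambda\|u\|^2\bigr),\qquad v(\lambda):=\mathbb E\Psi(\varepsilon,\lambda).$$

Let $B_r$ be the supremum of $\langle\varepsilon,u\rangle$ over $u\in MK$ with $\|u\|\le r$. Dudley's bound [19, Section 2.2] gives $\mathbb EB_r^2\le Ck^{1+\alpha/2}M^\alpha r^{2-\alpha}$. Since $MK$ is star-shaped, $\Psi(\varepsilon,1)\le B_r+B_r^2/(4r^2)$. Taking $r^2=kM^\gamma$ gives $v(1)\le CkM^\gamma$. Applying this to $\lambda MK$ and rescaling, we get

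$$v(\lambda)\le CkM^\gamma\lambda^{\gamma-1}.\tag{3.1}$$

Now assign the coordinates independently and uniformly to $J$ groups $G_1,\dots,G_J$. Let $u_l$ be the unique maximizer in $\Psi(\varepsilon1_{G_l},\lambda)$. It is an odd function of $\varepsilon1_{G_l}$, so the $u_l$ are independent and centered given the groups. Their average $\bar u$ belongs to $MK$, and

$$\mathbb E\langle\varepsilon,\bar u\rangle=\mathbb E\langle\varepsilon1_{G_1},u_1\rangle,\qquad \mathbb E\|\bar u\|^2=J^{-1}\mathbb E\|u_1\|^2.$$

Therefore

$$\mathbb E\Psi(\varepsilon1_{G_1},\lambda)\le v(J\lambda).\tag{3.2}$$

The function $\Psi$ is positively homogeneous and subadditive in $(x,\lambda)$. Also, $\mathbb E\Psi(\varepsilon x,\lambda)$ is even and convex in each $x_j$, hence nondecreasing in $|x_j|$. Set $\lambda_l:=(l+1)^{-2}/8$, so that $\sum_{l\ge0}\lambda_l\le1/4$. Symmetrization and the inequality $|\xi_j|\le\sum_{l\ge0}1\{|\xi_j|>l\}$ give

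$$\mathbb E\Psi(2\xi,1)\le4\mathbb E\Psi(\varepsilon|\xi|,1/4)\le4\sum_{l\ge0}\mathbb E\Psi(\varepsilon1\{|\xi|>l\},\lambda_l).$$

The indicators in the $l$th term are independent, with means at most $1/J_l$, where $J_l:=1\vee\lfloor e^{l-3}\rfloor$. By (3.1) and (3.2), this term is at most $CkM^\gamma(J_l\lambda_l)^{\gamma-1}$. These bounds are summable since $\gamma<1$. □

The second lemma removes the noise from a linear fit. Let $I$ be finite, and let $Y_j$, $j\in I$, be independent signs with means $\theta_j$. Let $p\in[-1,1]^I$, and let $Q$ be an orthogonal projector of rank $d$ in $\mathbb R^I$. Write

$$h:=\theta-p,\qquad\bar\theta:=p+Qh,\qquad\tau_j^2:=Q_{jj}=\sum_lQ_{jl}^2.$$

Thus $\tau_j\le1$ and $\sum_j\tau_j^2=d$. Let $W$ have density proportional to $(\sin(x/4)/x)^4$. Then $\mathbb EW^2<\infty$, and the characteristic function $\chi$ of $W$ vanishes outside $[-1,1]$.

Let $\varphi$ be continuous, piecewise linear and supported in $[-1,1]$. Denote by $\|\varphi''\|$ the sum of the absolute jumps of its slope. Its Fourier transform satisfies $|\hat\varphi(\omega)|\le C\|\varphi''\|/(1+\omega^2)$. For $L\ge1$ and $w>0$, put $J:=\{j:\tau_j\ge w\}$ and

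$$U_j(\omega):=e^{\mathrm i\omega p_j}\prod_{l\in I}\bigl(1+\mathrm i\omega Q_{jl}(Y_l-p_l)\bigr),\qquad G(\omega):=\sum_{j\in J}\chi\Bigl(\frac{\omega\tau_j}{\sqrt L}\Bigr)U_j(\omega),$$

$$T^\circ:=\frac1{2\pi}\int\hat\varphi(\omega)G(\omega)\,d\omega,\qquad t^\circ:=\sum_{j\in J}\mathbb E_W\,\varphi\Bigl(\bar\theta_j+\frac{\tau_jW}{\sqrt L}\Bigr).$$

The statistic $T^\circ$ is real and does not involve $\theta$.

**LEMMA 2.** – *With this notation,*

$$\mathbb E|T^\circ-t^\circ|\le C\|\varphi''\|\,e^{2L}\frac{\sqrt{Ld}}w\Bigl(\log\bigl(2+\sqrt L/w\bigr)+\|h\|_4^2\Bigr).$$

*Proof.* – The $j$th term of $G$ vanishes unless $|\omega|\tau_j\le\sqrt L$. In that range $|U_j|\le\exp(2\omega^2\tau_j^2)\le e^{2L}$. In particular, only frequencies $|\omega|\le\sqrt L/w$ occur.

For real $x$ we have $|(1+\mathrm ix)e^{-\mathrm ix}-1|\le x^2/2$. Hence

$$\Bigl|\prod_l(1+\mathrm ix_l)-e^{\mathrm i\sum_lx_l}\Bigr|\le\frac12\sum_lx_l^2\ \exp\Bigl(\frac12\sum_lx_l^2\Bigr).$$

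Apply this with $x_l=\omega Q_{jl}h_l$. By independence,

$$\Bigl|\mathbb EG(\omega)-\sum_{j\in J}\chi\Bigl(\frac{\omega\tau_j}{\sqrt L}\Bigr)e^{\mathrm i\omega\bar\theta_j}\Bigr|\le\omega^2e^{2L}\sum_l\tau_l^2h_l^2\le\omega^2e^{2L}\sqrt d\,\|h\|_4^2.\tag{3.3}$$

Let $z_j$ be the $j$th term of $G$, with $z_j=0$ for $j\notin J$. The function $G$ is affine in each $Y_l$, with derivative

$$\partial_lG=\mathrm i\omega\sum_j\frac{Q_{jl}z_j}{1+\mathrm i\omega Q_{jl}(Y_l-p_l)}.$$

Since $|(1+\mathrm ix)^{-1}-1|\le|x|$, we obtain $|\partial_lG|\le|\omega||(Qz)_l|+2\omega^2e^{2L}\tau_l^2$. Moreover $\|Qz\|\le e^{2L}|J|^{1/2}\le e^{2L}\sqrt d/w$. The Efron–Stein inequality now gives

$$\mathbb E|G-\mathbb EG|\le\Bigl(\sum_l\mathbb E|\partial_lG|^2\Bigr)^{1/2}\le3|\omega|e^{2L}\sqrt{Ld}/w.\tag{3.4}$$

Integrating the sum in (3.3) against $\hat\varphi/2\pi$ gives $t^\circ$. It remains to integrate the bounds (3.3) and (3.4) against $|\hat\varphi|$ over $|\omega|\le\sqrt L/w$. □

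*Proof of Theorem 1.* – We may assume that $n$ is large. Let $\mathbb E'$ denote expectation given $X_1,\dots,X_n$, and put $\theta_j:=\eta(X_j)$. Let $\mathcal C$ be the closure of $\{(f(X_j))_{j\le n}:f\in\mathcal F\}$. The set $K:=\mathcal C-\mathcal C$ satisfies (2.2) with

$$k:=(1+8D_n^2)n^{\gamma/2}.$$

Put

$$q:=k(\log n)^{\gamma-1},\qquad b:=\tfrac12\min(\kappa,\gamma,1/8),\qquad a:=(1-\gamma)b/3.$$

Then $\mathbb Eq\le Cn\rho_n^2$.

Toss independent fair coins $\beta_j^i\in\{0,1\}$, for $i\le4$ and $j\le n$. Step $i$ works on a set $I_i$ of indices whose labels have not yet been read, and reads only those with $\beta_j^i=1$. Given the design and the earlier steps, the labels in $I_i$ are therefore independent with means $\theta_j$. Vectors, subspaces and $K$ are always restricted to the current index set. Such a restriction does not increase entropy, dimension or distance.

*Step 1: a pilot estimate.* Let $I_1:=\{1,\dots,n\}$, and let $p$ be the projection of $(2\beta_j^1Y_j)_j$ onto $\mathcal C$. Put $h:=\theta-p\in K$ and $\xi_j:=2\beta_j^1Y_j-\theta_j$. The projection inequality gives $\|h\|^2\le\langle\xi,-h\rangle$, so $\|h\|^2\le2\langle\xi,-h\rangle-\|h\|^2$. By Lemma 1,

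$$\mathbb E'\|h\|^2\le Ck.$$

In Steps 2 and 4 we apply Theorem 3 to $h$. Its signs can be generated from the data: draw $S_j$ with conditional mean $2s\beta_j^i(Y_j-p_j)\in[-1,1]$. After averaging over $\beta_j^i$ and $Y_j$, these signs are independent with means $sh_j$.

*Step 2: a large subspace.* On $I_2:=\{j:\beta_j^1=0\}$, apply Theorem 3 with $M=n^b$ and $s_0=n^{-a}/4$. Since $\|h\|_4^4\le4\|h\|^2$, we obtain a space $V_2$ with

$$\mathbb E'\dim V_2\le Ckn^b,\qquad\mathbb E'\operatorname{dist}^2(h,V_2)\le Ckn^{-2a}.$$

*Step 3: removing large errors of the pilot.* Let $I_3:=\{j\in I_2:\beta_j^2=0\}$, and let $Q'$ be the projector onto the restriction of $V_2$ to $I_3$. Write

$$\hat h:=Q'\bigl(2\beta_j^3(Y_j-p_j)\bigr)_{j\in I_3}=Q'h+\zeta'.$$

Given the earlier steps, $\zeta'_j$ is a sum of independent centered terms bounded by $6|Q'_{jl}|$. Its second and fourth moments are at most $CQ'_{jj}$ and $C(Q'_{jj})^2$. Discard the indices in

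$$\Delta:=\{j\in I_3:\ Q'_{jj}>n^{-2b}\ \text{ or }\ |\hat h_j|>n^{-b}\}.$$

Since $|\Delta|\le n^{2b}(\operatorname{tr}Q'+\|\hat h\|^2)$,

$$\mathbb E'|\Delta|\le Ckn^{3b}.\tag{3.5}$$

For $j\in I_3\setminus\Delta$ we have $|h_j|\le n^{-b}+|(h-Q'h)_j|+|\zeta'_j|$. Considering the largest of the three terms, and using $|h_j|\le2$, we get

$$h_j^4\le C\bigl(n^{-2b}h_j^2+(h-Q'h)_j^2+(\zeta'_j)^41\{Q'_{jj}\le n^{-2b}\}\bigr).$$

Consequently,

$$\mathbb E'\sum_{j\in I_3\setminus\Delta}h_j^4\le Ck(n^{-2b}+n^{-2a}+n^{-b})\le Ckn^{-2a}.\tag{3.6}$$

*Step 4: the final subspace.* On $I_4:=\{j\in I_3\setminus\Delta:\beta_j^3=0\}$, apply Theorem 3 with $M=\log n$ and $s_0=1/4$, obtaining $V_4$. Let $I^*$ be the set of indices whose four coins are all zero, and let $I:=I^*\setminus\Delta$. The labels in $I$ are still unread. Let $Q$ be the projector onto the restriction of $V_4$ to $I$, and let $d$ be its rank. By (3.6),

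$$\mathbb E'\bigl(\|h-Qh\|^2+d/\log n\bigr)\le Cq.\tag{3.7}$$

*Step 5: Fourier inversion.* Use the notation of Lemma 2 on $I$, with $L:=(a/4)\log n$. Put $\hat\theta:=p+Q(Y-p)=\bar\theta+\zeta$ and

$$T(\varphi,w):=T^\circ+\sum_{j\in I\setminus J}\varphi(\hat\theta_j).$$

Given Steps 1–4, the second and fourth moments of $\zeta_j$ are at most $\tau_j^2$ and $C\tau_j^4$.

We have $e^{2L}=n^{a/2}$ and $\sqrt k\le kn^{-\gamma/4}\le kn^{-a}$. Hence Lemma 2, (3.6), (3.7) and the Cauchy–Schwarz inequality give, for deterministic $w\ge n^{-2}$,

$$\mathbb E'|T^\circ-t^\circ|\le C\|\varphi''\|\,w^{-1}kn^{-a/3}.\tag{3.8}$$

*Step 6: the estimator.* Let $\lambda:=c^{1/3}$ and $t_l:=\lambda^{-l}n^{-\kappa}$. We use the $O(\log n)$ indices $l\ge0$ for which $t_l\ge1/n$. Let $\varphi_l$ equal 1 on $[-t_l,t_l]$, vanish outside $[-\lambda t_l,\lambda t_l]$, and be linear on the two remaining intervals. Then $\|\varphi_l''\|\le C/t_l$. Set $T_l:=T(\varphi_l,t_l/\log n)$.

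On $(t_{l+1},t_l]$, let $\hat F$ be $16T_l/n$ clipped to $[0,1]$. Below the last of these intervals, put $\hat F=0$.

For all real $x,y,z$,

$$1\{|x|\le t_l/\lambda\}-e\le\varphi_l(x+y+z)\le1\{|x|\le\lambda^2t_l\}+e,\qquad e:=C\Bigl(\frac{y^2}{t_l^2}+\frac{z^4}{t_l^4}\Bigr).$$

Indeed, no error term is needed if $|y|\vee|z|\le(1-1/\lambda)t_l/2$, and otherwise $e\ge1$. We apply this with $x=\theta_j$. For $j\in J$, take $y=(Qh-h)_j+\tau_jW/\sqrt L$ and $z=0$, and average over $W$. For $j\in I\setminus J$, take $y=(Qh-h)_j$ and $z=\zeta_j$.

With $\Lambda(t):=\#\{j\in I^*:|\theta_j|\le t\}$, summation gives

$$\Lambda(t_l/\lambda)-e_l\le T_l\le\Lambda(\lambda^2t_l)+e_l,\tag{3.9}$$

where

$$t_l^2e_l\le n^{-2\kappa}|\Delta|+C\Bigl(\|h-Qh\|^2+\frac dL\Bigr)+\frac C{t_l^2}\sum_{j:\ \tau_j<t_l/\log n}\zeta_j^4+t_l^2|T_l^\circ-t_l^\circ|.$$

The first two terms do not depend on $l$. By (3.5), (3.7) and $3b<2\kappa$, their $\mathbb E'$-expectation is at most $Cq$. The third term has expectation at most $C\mathbb E'd/\log^2n\le Cq/\log n$. By (3.8), the fourth has expectation at most $Ckn^{-a/3}\log n$. Summing the last two terms over $l$, we obtain

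$$\mathbb E\max_lt_l^2e_l\le C\mathbb Eq\le Cn\rho_n^2.\tag{3.10}$$

Finally, the set $I^*$ is independent of the design. Thus $\bar F(t):=16\Lambda(t)/n$ has mean $F(t)$ and variance at most $16F(t)/n$. The inequality $(x-y)_+\le x^2/(4y)$, $y>0$, gives

$$\mathbb E\bigl(F(t)-c\bar F(t)\bigr)_++\mathbb E\bigl(\bar F(t)-cF(t)\bigr)_+\le C/n.\tag{3.11}$$

For $\delta\in(t_{l+1},t_l]$ we have $\delta/c\le t_l/\lambda$ and $\lambda^2t_l\le c\delta$. By (3.9),

$$F(\delta/c)-c\hat F(\delta)\le\bigl(F-c\bar F\bigr)_+(t_l/\lambda)+16ce_l/n,$$

$$\hat F(\delta)-cF(c\delta)\le\bigl(\bar F-cF\bigr)_+(\lambda^2t_l)+16e_l/n.$$

Multiply by $c^2t_l^2$ and use (3.10), (3.11) and $\sum_lt_l^2\le C$. Values of $\delta$ below the grid contribute at most $C/n^2$. This proves the theorem. □

*Proof of Corollary 1.* – By Markov's inequality, $\mathcal L_c\le(c^2-c)r_n^2$ outside an event of probability at most $C(\log n)^{\gamma-1}$. Suppose this bound holds. If $\delta\le n^{-\kappa}$ and $\delta^2\hat F(\delta)\le r_n^2$, then

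$$(\delta/c)^2F(\delta/c)\le c^{-2}(cr_n^2+\mathcal L_c)\le r_n^2.$$

Hence $\delta_n\ge\hat\delta_n/c$. Exchanging $F$ and $\hat F$ gives the other inequality. The last assertion follows because $C$ does not depend on $\mathcal F,P,\eta$. □

*Proof of Theorem 2.* – Perform Steps 1–5 with $\varphi(x):=(1-|x|)_+$, and set $\hat R:=8T(\varphi,\rho_n)/n$. Since $\varphi$ is 1-Lipschitz and $\sum_j\tau_j\le\sqrt{nd}$,

$$\mathbb E\Bigl|T(\varphi,\rho_n)-\sum_{j\in I^*}\varphi(\theta_j)\Bigr|\le\mathbb E\Bigl(|\Delta|+\sqrt n\|h-Qh\|+C\sqrt{nd/L}+n\rho_n+|T^\circ-t^\circ|\Bigr).$$

Each term is at most $Cn\rho_n$, by (3.5), (3.7) and (3.8). For the first term we use $\gamma/2+3b<1/2+\gamma/4$. The variable $8n^{-1}\sum_{j\in I^*}\varphi(\theta_j)$ has mean $R^*$ and variance at most $4/n$, which completes the proof. □

*Proof of Theorem 3.* – Let $\Pi$ be the projection onto $MK$. It is 1-Lipschitz and is the gradient of a convex function. Its Jacobian therefore exists almost everywhere, and is symmetric with spectrum in $[0,1]$. Since $Z$ has a density, $A$ is well defined, and

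$$\dim V\le2\operatorname{tr}A,\qquad\operatorname{dist}(h,V)\le2\|h-Ah\|.\tag{3.12}$$

Fix $s\in[0,s_0]$, and write $\mathbb E_s$ for the corresponding expectation. Put

$$\xi:=Z-sh,\qquad u:=\Pi(Z)-sh\in2MK,\qquad f(z):=\langle h,z-\Pi(z)\rangle.$$

The vector $\xi$ satisfies the assumptions of Lemma 1. We have $\langle y-\Pi(Z),Z-\Pi(Z)\rangle\le0$ for all $y\in MK$. The choices $y=(s\pm M/2)h$ give

$$\frac M2|f(Z)|\le\langle\xi,u\rangle-\|u\|^2.$$

In particular the right-hand side is nonnegative, so $\langle\xi,u\rangle\le2\langle\xi,u\rangle-\|u\|^2$. Lemma 1 yields

$$\mathbb E_s\langle\xi,u\rangle\le CkM^\gamma,\qquad|\mathbb E_sf(Z)|\le CkM^{\gamma-1}.\tag{3.13}$$

We first bound the dimension. The density of $Z_j$ is

$$\pi_j(t)=\tfrac12(1+sh_j\operatorname{sign}t)e^{-|t|}.$$

Direct integration, with $|sh_j|\le1/2$, shows that

$$\mathbb E_s\xi_j1\{Z_j>t\}=(|t|+1-sh_j\operatorname{sign}t)\,\pi_j(t)\ge\tfrac12\pi_j(t),\qquad t\ne0.$$

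Hence $\mathbb E_s\xi_j\psi(Z_j)\ge\frac12\mathbb E_s\psi'(Z_j)$ for every nondecreasing Lipschitz $\psi$. Apply this to the $j$th coordinate of $\Pi$, with the other variables fixed, and sum over $j$. We get

$$\mathbb E_s\operatorname{tr}A\le2\mathbb E_s\langle\xi,\Pi(Z)\rangle=2\mathbb E_s\langle\xi,u\rangle\le CkM^\gamma.$$

To bound the distance, consider the polynomial $g(s):=\mathbb E_sf(Z)$. For Lipschitz $\psi$,

$$\int\psi(t)\operatorname{sign}(t)e^{-|t|}\,dt=\int\psi'(t)e^{-|t|}\,dt.$$

We differentiate the product density in $s$ and use this identity in each coordinate. Since $\nabla f(Z)=h-Ah$,

$$g'(s)=\mathbb E_s\sum_j\frac{h_j(h-Ah)_j}{1+sh_jS_j}.$$

Now $|(1+sh_jS_j)^{-1}-1|\le2s|h_j|$ and $\langle h,h-Ah\rangle\ge\|h-Ah\|^2$. Therefore

$$g'(s)\ge\mathbb E_s\bigl(\|h-Ah\|^2-2s\|h\|_4^2\|h-Ah\|\bigr)\ge\tfrac12\mathbb E_s\|h-Ah\|^2-2s^2\|h\|_4^4.$$

By (3.13), $g(s_0)-g(0)\le CkM^{\gamma-1}$. Integrating over $(0,s_0)$, dividing by $s_0$ and using (3.12) finishes the proof. □

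## 4. Applications to learning problems and examples

Voting methods work with convex hulls of a base class $\mathcal H$ of $[-1,1]$-valued functions. Suppose that the $L_2$ covering numbers of $\mathcal H$ are $O(u^{-v})$, uniformly over all probability measures, as is the case for VC classes. By [19, Theorem 2.6.9], the symmetric convex hull then satisfies (2.1) for every $P$, with $\alpha=2v/(v+2)$ and constant $D_n$.

**COROLLARY 2.** – *If $\eta$ lies in the symmetric convex hull of such a base class, then Theorems 1 and 2 and Corollary 1 hold for every $P$, with*

$$\rho_n^2=n^{-(v+2)/(2v+2)}(\log n)^{-1/(v+1)}.$$

We next show that our results cannot be improved under their assumptions. These are worst-case statements. The examples depend on $n$ and on the scale $\delta$, and particular classes may admit faster rates. The estimators and tests below may be randomized and may know $P$.

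**PROPOSITION 1.** – *There is $a_0=a_0(\alpha,D)>0$ such that the following hold for all large $n$.*

(i) *For each $\delta\in[\rho_n,n^{-\kappa}]$ there are a convex class $\mathcal F$ and a law $P$, satisfying (2.1), for which every test of*

$$F(0)\ge a_0\rho_n^2/\delta^2\qquad\text{against}\qquad F(\delta)=0$$

*errs with probability at least $1/4$ for some $\eta\in\mathcal F$. In this model every estimator satisfies*

$$\sup_{\eta\in\mathcal F}\mathbb E\mathcal L_c(\hat F,F)\ge a_0\rho_n^2/(8c^2).$$

(ii) *There are a convex class $\mathcal F$ and a law $P$, satisfying (2.1), for which every estimator satisfies $\sup_{\eta\in\mathcal F}\mathbb E|\hat R-R^*|\ge a_0\rho_n$.*

**PROPOSITION 2.** – *Proposition 1 remains true with "convex" replaced by "finite" and $\rho_n$ by $r_n$. Moreover, if $D\ge D_0(\alpha)$ and $n$ is large, there are a finite class $\mathcal F$ and a law $P$, satisfying (2.1), such that every estimator $\tilde\delta$ satisfies*

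$$\sup_{\eta\in\mathcal F}\mathbb P\bigl\{\tilde\delta/\delta_n\notin[2^{-1/2},2^{1/2}]\bigr\}\ge1/4.$$

The rates in Proposition 2 are those of the plug-in rule, since the least squares bound does not require convexity [18, Chapter 9]. Both propositions follow from one construction.

**LEMMA 3.** – *Let $n$ be large, let $n^{-1/2}\le\sigma\le\delta\le n^{-\kappa}$, and put $\epsilon:=\sigma^2/\delta^2$. There are a law $P$ and finite classes $\mathcal F_0,\mathcal F_1$ with the following properties.*

(a) *If $\eta\in\mathcal F_0$, then $F(0)\ge\epsilon/8$. If $\eta\in\mathcal F_1$, then $|\eta|\ge2\delta$ everywhere.*

(b) *Every Bayes risk in $\mathcal F_0$ exceeds every Bayes risk in $\mathcal F_1$ by at least $\epsilon\delta/32$.*

(c) *Every test of $\mathcal F_0$ against $\mathcal F_1$ has maximal error probability at least $1/4$.*

(d) *The union $\mathcal F_0\cup\mathcal F_1$ satisfies (2.1) with $D^2=C_\alpha n\sigma^{2+\alpha}$. Its convex hull satisfies (2.1) with $D^2=C_\alpha n\sigma^{2+\alpha}(\log n)^{1-\alpha/2}$.*

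*Proof.* – *Two laws with matching moments.* Let $L:=\lceil\log n\rceil$, and consider the Jackson kernel

$$\Phi(x):=\Bigl(\frac{\sin(Lx/2)}{\sin(x/2)}\Bigr)^4.$$

It is a trigonometric polynomial of degree $2L-2$ with nonnegative Fourier coefficients. Its mean over a period is $(2L^3+L)/3\in[2L^3/3,L^3]$.

For $i=0,1$, choose $x$ among the points $(2l+i)\pi/(4L)$, $0\le l<4L$, with probabilities proportional to $\Phi(x)$. Let $\nu_i$ be the law of $4L\sin x$. Averaging over either grid integrates trigonometric polynomials of degree less than $4L$ exactly. Thus $\nu_0$ and $\nu_1$ have the same moments up to order $2L$. Moreover,

$$\nu_0\{0\}\ge\tfrac14,\qquad\nu_1\bigl((-2,2)\bigr)=0,\qquad\int t^2\,d\nu_i\le96.$$

The last bound holds because $\Phi(x)\sin^2x\le4\sin^2(Lx/2)/\sin^2(x/2)$, and the right-hand side has mean $4L$.

Let $m_i:=\int|t|\,d\nu_i$ and $\psi(x):=\Phi(x)|\sin x|$. The Fourier coefficients of $|\sin x|$ vanish at odd frequencies and equal $-2/(\pi(l^2-1))$ at even frequencies $l\ne0$. The even coefficients of $\Phi$ sum to $(\Phi(0)+\Phi(\pi))/2\ge L^4/2$. Hence $\hat\psi(4Ll)\le0$ for $l\ne0$, and $|\hat\psi(\pm4L)|\ge L^2/(36\pi)$.

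The average of $\psi$ over the second grid minus its average over the first equals $-2\sum_{l\text{ odd}}\hat\psi(4Ll)\ge L^2/(9\pi)$. After normalization,

$$m_1-m_0\ge4/(9\pi)>1/8.\tag{4.1}$$

*Product mixtures.* Put $N:=\lceil200n\sigma^2L\rceil$ and $S:=\{0,1,\dots,N\}$. Let $P\{j\}:=\epsilon/N$ for $j\ge1$, and $P\{0\}:=1-\epsilon$. For $t\in[-4L,4L]^N$, define $\eta_t(j):=\delta t_j$ for $j\ge1$, and $\eta_t(0):=1$. For large $n$ these values lie in $[-1,1]$. Let $\mathbb P_t$ be the law of the sample. The expected number $\mu:=n\epsilon/N$ of observations at a point $j\ge1$ satisfies

$$n^\kappa\le\mu\le1/(200\delta^2L).$$

In particular, $N\le n$.

Suppose that a point receives $m$ observations and that $t_j$ has law $\nu_i$. Relative to fair signs, its labels $y_1,\dots,y_m$ have density $\int\prod_l(1+\delta ty_l)\,d\nu_i(t)$. By orthogonality of products of signs, the squared $L_2$-distance between the two densities is at most

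$$4\sum_{l>2L}\binom ml(4L\delta)^{2l}.$$

Since $\mathbb E\binom ml\le(e\mu/l)^l$, the expectation of this expression is at most $4\sum_{l>2L}(8e/200)^l\le n^{-4}$. Given the design, labels at different points are independent. Hence the mixtures of $\mathbb P_t$ under $\nu_0^N$ and $\nu_1^N$ are within $Nn^{-2}\le1/n$ in total variation.

Now condition $\nu_i^N$ on the event that

$$\|t\|^2\le10^4N,\qquad\Bigl|N^{-1}\sum_j|t_j|-m_i\Bigr|\le\frac1{32},$$

and, for $i=0$, that at least $N/8$ coordinates vanish. By the inequalities of Markov and Chebyshev, this event has probability at least $0.99$ for large $n$. Call the conditioned prior $\pi_i$, and the corresponding mixture $\mathbb Q_i$. Then $\mathbb Q_0$ and $\mathbb Q_1$ are within $0.02+1/n$ in total variation. By (4.1), properties (a) and (b) hold for any classes drawn from the supports of $\pi_0$ and $\pi_1$.

*Reduction to small classes.* Fix $i$, and put $\ell_t:=d\mathbb P_t/d\mathbb Q_i$. A mixture minimizes the average Kullback–Leibler divergence. Comparing with the law $\mathbb P_0$ corresponding to $t=0$, we get

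$$\int\mathrm{KL}(\mathbb P_t\|\mathbb Q_i)\,d\pi_i\le\int\mathrm{KL}(\mathbb P_t\|\mathbb P_0)\,d\pi_i\le10^4n\sigma^2.$$

Under the joint law of $t$ and the sample, the negative part of $\log\ell_t$ has mean at most 1. So if $\log B:=100(10^4n\sigma^2+1)$, the event $\ell_t>B$ has joint probability at most $0.01$.

Draw $t^1,\dots,t^M$ independently from $\pi_i$, where $M:=\lceil10^4B\rceil$. Truncate $\ell_t$ at $B$, and bound the truncated average through its variance. This gives

$$\mathbb E\Bigl\|M^{-1}\sum_l\ell_{t^l}-1\Bigr\|_{L_1(\mathbb Q_i)}\le0.02+\sqrt{B/M}\le0.03.$$

Fix a realization satisfying this bound, and let $\mathcal F_i:=\{\eta_{t^l}:l\le M\}$. The two resulting finite mixtures are within $1/2$ in total variation, which proves (c). Also $\log|\mathcal F_0\cup\mathcal F_1|\le Cn\sigma^2$.

*Entropy.* Let $\Gamma:=\max_{j\ge1}P_n\{j\}/P\{j\}$. Since $\mu\ge n^\kappa$, Chernoff's bound gives $\mathbb E\Gamma\le3$ for large $n$. All our functions lie within $L_2(P_n)$-distance $\varrho:=100\sigma\sqrt\Gamma$ of $\eta_0$. The entropy of the union is therefore at most $Cn\sigma^2(\varrho/u)^\alpha$, which proves the first part of (d).

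The Gaussian width of the convex hull in $L_2(P_n)$ is at most $C\varrho\sqrt{n\sigma^2}$. Put $u_*:=\varrho/\sqrt L$. By Sudakov's inequality, the entropy of the hull is at most $CN(u_*/u)^2$. The hull has dimension at most $N$, so for $u<u_*$ a volume estimate gives the bound $CN+N\log(3u_*/u)$. Together these show that, for all $u>0$, the entropy is at most

$$C_\alpha N(u_*/u)^\alpha\le C'_\alpha\, n\sigma^{2+\alpha}L^{1-\alpha/2}\,\Gamma^{\alpha/2}u^{-\alpha}.$$

This proves the second part of (d). □

*Proof of Proposition 1.* – Note that $n\rho_n^{2+\alpha}(\log n)^{1-\alpha/2}=1$. Take $\sigma:=a_1\rho_n$, with $a_1\le1$ so small that the convex hull in Lemma 3 satisfies (2.1) for the given $D$. The assertion about tests follows from (a) and (c), provided that $a_0\le a_1^2/8$.

Given $\hat F$, consider the test that decides for $\mathcal F_0$ when $\hat F(\delta/c)\ge a_0\rho_n^2/(2c\delta^2)$. An error under $\mathcal F_1$ forces $\mathcal L_c\ge a_0\rho_n^2/(2c)$. An error under $\mathcal F_0$ forces

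$$\mathcal L_c\ge(\delta/c)^2\bigl(F(0)-c\hat F(\delta/c)\bigr)\ge a_0\rho_n^2/(2c^2).$$

This proves (i). For (ii), take $\delta=\sigma$. By (b) and (c), every estimator of $R^*$ errs by at least $\sigma/64$ with probability at least $1/4$, for some $\eta$ in the class. It suffices to require also $a_0\le a_1/256$. □

*Proof of Proposition 2.* – For the first assertion, repeat the last proof with $\sigma:=a_1r_n$ and with the union in place of its convex hull.

For the second, take $\sigma=\delta=3r_n$. By (d), this is allowed when $D$ is large enough. By (a), $\delta_n\le\sqrt8\,r_n$ on $\mathcal F_0$ and $\delta_n\ge6r_n$ on $\mathcal F_1$. These bounds differ by a factor greater than 2. An estimate of $\delta_n$ within a factor $\sqrt2$ therefore identifies the class, and (c) applies. □

*Remark.* – The restriction to small $\delta$ in Theorem 1 cannot simply be dropped. Spread mass $\epsilon:=a_1r_n^2$ uniformly over $n^2$ points. Let $\mathcal F$ consist of all functions with values in $[-1,1]$ on these points and equal to 1 elsewhere. If $m$ observations fall on these points, a volume estimate bounds the entropy by $Cm(m/n)^{\alpha/2}u^{-\alpha}$. So this convex class satisfies (2.1) for small $a_1$ and large $n$.

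With probability tending to 1, none of these points is observed twice. On that event, $\eta=0$ and independent random signs $\eta=\pm1$ on these points give the same law of the labels. Thus $F(0)=a_1r_n^2$ cannot be distinguished from $F(1/2)=0$, and there is no logarithmic gain at $\delta=1/2$.

## REFERENCES

[1] A. Antos, L. Devroye, L. Györfi, Lower bounds for Bayes error estimation, IEEE Trans. Pattern Anal. Mach. Intell. 21 (1999) 643–645.

[2] J.-Y. Audibert, A. Tsybakov, Fast learning rates for plug-in classifiers, Ann. Statist. 35 (2007) 608–633.

[3] T. Cai, J. Jin, Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing, Ann. Statist. 38 (2010) 100–145.

[4] T. Cai, M. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012–1041.

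[5] E. Giné, V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, Ann. Probab. 34 (2006) 1143–1216.

[6] T.S. Han, S. Verdú, Approximation theory of output statistics, IEEE Trans. Inform. Theory 39 (1993) 752–772.

[7] Y. Han, J. Jiao, R. Mukherjee, On estimation of $L_r$-norms in Gaussian white noise models, Probab. Theory Related Fields 177 (2020) 1243–1294.

[8] J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions, IEEE Trans. Inform. Theory 61 (2015) 2835–2885.

[9] V. Koltchinskii, Bounds on margin distributions in learning problems, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003) 943–978.

[10] V. Koltchinskii, D. Panchenko, Empirical margin distributions and bounding the generalization error of combined classifiers, Ann. Statist. 30 (2002) 1–50.

[11] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, in: Advances in Neural Information Processing Systems 31, 2018.

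[12] K.G. Larsen, N. Schalburg, Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets, arXiv:2511.20407, 2025.

[13] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[14] D.L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974) 620–628.

[15] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, Ann. Statist. 28 (2000) 1083–1104.

[16] A. Tsybakov, Optimal aggregation of classifiers in statistical learning, Ann. Statist. 32 (2004) 135–166.

[17] G. Valiant, P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, in: Proc. 43rd ACM STOC, 2011, pp. 685–694.

[18] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, 2000.

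[19] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[20] Y. Yang, Minimax nonparametric classification, Part I: Rates of convergence, IEEE Trans. Inform. Theory 45 (1999) 2271–2284.
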